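# Thinking in Twos: Bounded Memory with Weak Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

An individual with bounded memory may find it optimal to ignore some states of the world (Leung, 2020). This paper asks how many he keeps. He has $M$ memory states, maximizes his long-run average payoff, and observes i.i.d. signals with likelihood ratios at most $1+\delta$. Suppose $\rho=(M-1)\delta$ is small. For any finite decision problem, I compute the optimal payoff up to $3\rho^2$ times the payoff scale, and show that two actions suffice to attain it to that order. For fixed $M$, if the gain from learning is of order $\rho$, every nearly optimal mechanism spends almost all its time in two memory states. If one pair of actions is best by an explicit margin, or in Leung's symmetric environment, all but two actions are ignored outright. Finally, for any finite list of distinct memory sizes, there is a coin-tossing problem in which individuals with these sizes, a common prior and public signals are pairwise bound to disagree.

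**Keywords:** Learning, Bounded Memory, Ignorance, Consideration Sets, Disagreement

**JEL codes:** D83, D91

## 1 Introduction

A question with many possible answers is often treated as a contest between two of them. Different people may even pick different pairs, so that they never reach the same conclusion from the same evidence. Leung (2020) offers a reason to neglect some answers: a decision maker (DM) whose beliefs are stored in a finite automaton can gain by never guessing certain states. That analysis leaves open the size and composition of what remains. How many states does an optimal DM consider? Which ones? Does a better memory enlarge the set, or replace it?

This paper answers these questions when signals are weak relative to memory. The DM has $M$ memory states, and no signal has a likelihood ratio above $1+\delta$. I call $\rho=(M-1)\delta$ his *capacity* and study the case where it is small. The number $N$ of states of the world is unrestricted, and $M$ may be far larger than $N$.

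The main finding is that the DM thinks in twos. He picks a pair of actions and spends his whole memory on deciding between them. This is optimal up to second order in $\rho$, whatever the prior, the payoffs and the shape of the signal distributions. A closed formula identifies the pair. Table 1 lists the results.

| Question | Answer for small $\rho$ | Further condition |
|---|---|---|
| What are more than two actions worth? | At most $6\rho^2$ times the payoff scale | None |
| Where does the DM spend his time? | Almost all in two memory states | $M$ fixed, gain from learning of order $\rho$ |
| Are the other actions ignored outright? | Yes | A margin for the best pair, or Leung's symmetric environment |
| Can any number of individuals be pairwise bound to disagree, owing to memory size alone? | Yes | A suitable coin-tossing problem |

*Table 1: Optimal learning with weak signals*

The result does not follow from applying the bound of Hellman and Cover (1970) to each pair of states. That bound allows every pair to be separated as well as if it had the whole memory to itself, which would favor considering many states. The proof instead finds a budget that all pairs share. Each transition of an automaton induces two-way partitions of its memory states, and an inequality from electrical network theory limits their total weight to $M-1$. The DM cannot do better than to put all the weight on the best partition.

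Section 2 sets up the model. Section 3 shows that two actions suffice. Section 4 determines which actions are ignored and turns to disagreement. Section 5 discusses earlier work and the limits of the results. All proofs are in the appendix.

## 2 Model Setting

The state $\omega$ is drawn once from a set $\Omega$ of $N$ states, according to a full-support prior $(p^\omega)$. In each period the DM takes an action from a finite set $\mathscr A$, with $|\mathscr A|\ge2$, and earns $u(a,\omega)$, which he does not observe. He then sees a signal $s\in S$. Signals are i.i.d. with positive density $f^\omega$ with respect to some measure on $S$, so finite signal spaces are included. Suprema and infima over signals are essential ones.

Payoffs are arbitrary. In a *matching problem*, $\mathscr A=\Omega$ and $u(a,\omega)=\mathbb 1\{a=\omega\}$.

**Assumption 1 (Bounded informativeness).** *The number $\delta=\max_{\omega,\omega'}\sup_s f^\omega(s)/f^{\omega'}(s)-1$ is positive and finite.*

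A *mechanism* consists of an initial distribution on $\{1,\dots,M\}$, a stationary and possibly random transition rule $\mathscr T(m,s)$, and a decision rule $d(m)\in\mathscr A$. In state $\omega$, let $\mu^\omega_m$ and $P^\omega(a)$ be the expected long-run frequencies of memory state $m$ and action $a$. The payoff of the mechanism is
$$V=\sum_\omega p^\omega\sum_a P^\omega(a)\,u(a,\omega).$$
Its supremum over mechanisms is $V^*$. A mechanism is *$\epsilon$-optimal* if $V\ge V^*-\epsilon$. Unless stated otherwise, $M\ge2$.

**Definition 1.** *Action $c$ is ignored if $P^\omega(c)\to0$ for all $\omega$, along every sequence of mechanisms whose payoffs converge to $V^*$.*

**Definition 2.** *Two individuals are bound to disagree if, in every state, the expected long-run frequency with which their actions coincide tends to zero as they adopt $\epsilon$-optimal mechanisms with $\epsilon\to0$.*

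Let $\bar f=\sum_\omega p^\omega f^\omega$. Write $v(a)$ for the prior expected payoff of $a$, and $v(a\mid s)$ for its posterior expected payoff after one signal. Define the capacity and the payoff scale by
$$\rho=(M-1)\delta,\qquad U=\max_a\sum_\omega p^\omega|u(a,\omega)|,$$
and assume $U>0$. In a matching problem, $U$ is the payoff available without information.

The extent to which one signal can sway the choice between $a$ and $b$ is
$$D_{ab}=\sup_s\,[v(a\mid s)-v(b\mid s)]-\inf_s\,[v(a\mid s)-v(b\mid s)].$$

**An example: the ladder.** Fix actions $a$ and $b$, and put the memory states in a line. The DM moves up only on the signals most favorable to $a$ over $b$, and down only on the least favorable ones. He takes $a$ at the top and $b$ elsewhere, and leaves the two ends very rarely. The exit rates determine the fraction $t$ of time spent at the top when signals are drawn from $\bar f$. To first order in $\rho$, the payoff is
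$$W(a,b,t)=t\,v(a)+(1-t)\,v(b)+(M-1)\,t(1-t)\,D_{ab}. \tag{1}$$

This design is due to Hellman and Cover (1970). They prove that in a matching problem with two equally likely states $a,b$, the supremum payoff over all mechanisms is
$$\frac{\gamma_{ab}^{(M-1)/2}}{1+\gamma_{ab}^{(M-1)/2}},\qquad\text{where }\gamma_{ab}=\sup_s\frac{f^a(s)}{f^b(s)}\cdot\sup_s\frac{f^b(s)}{f^a(s)}. \tag{2}$$
♦

Let $W^*$ be the maximum of $W(a,b,t)$ over $a,b\in\mathscr A$ and $t\in[0,1]$. If $|v(a)-v(b)|<(M-1)D_{ab}$, the best $t$ for the pair $\{a,b\}$ gives
$$\frac{v(a)+v(b)}2+\frac{(M-1)D_{ab}}4+\frac{(v(a)-v(b))^2}{4(M-1)D_{ab}}.$$
Otherwise it gives $\max\{v(a),v(b)\}$.

## 3 Two Actions Suffice

The first result says that no architecture improves on the best ladder at first order.

**Proposition 1.** *Suppose $\rho\le1/12$. Then*
$$|V^*-W^*|\le3\rho^2U.$$
*Moreover, the supremum payoff of mechanisms that use at most two actions is at least $V^*-6\rho^2U$.*

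The constants do not depend on $N$, $M$ or the number of actions. The result has content when several actions are close a priori, as under a uniform prior. The gain from learning is then typically of order $\rho U$, and two actions capture all but a fraction of order $\rho$ of it.

For the intuition, suppose the memory is a tree, like the star in Leung (2020). Each of its $M-1$ links splits the memory into two sides, occupied for fractions $t$ and $1-t$ of the time. The link's contribution to the payoff is at most $t(1-t)$ times the average of $D_{ab}$ over actions on opposite sides.

Now take the most productive link, draw one action from each side, and build a ladder for that pair. All $M-1$ links of the ladder are, on average, at least that productive, and the prior payoff is unchanged in expectation. So some ladder does as well as the tree. The proof extends this argument to automata with cycles, shortcuts and one-way transitions.

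Proposition 1 leaves room for other mechanisms that do equally well by rotating among many actions. The next result rules these out, even when many pairs are tied.

**Proposition 2.** *Fix $M$, $\kappa>0$ and $\theta>0$. There is $\rho_0>0$, depending only on these three numbers, with the following property. Suppose $\rho\le\rho_0$ and*
$$V^*-\max_a v(a)\ge\kappa\rho U.$$
*Then every $(\rho_0\rho U)$-optimal mechanism has two memory states in which it spends at least a fraction $1-\theta$ of the time, in every state of the world.*

An outside observer therefore sees the DM alternate between two actions. By contrast, a Bayesian who acts on a single weak signal may use all of them.

## 4 Which States Are Ignored?

I now pass from actions that are rare to actions that are ignored. For an action $c$, define
$$\Delta_c=\inf_{b\ne c,\;0<t\le1}\frac{W^*-W(c,b,t)}{t}.$$
This is the largest subsidy to $c$ that leaves $W^*$ unchanged. It is at least the gap between $W^*$ and the value of the best pair containing $c$.

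**Proposition 3.** *Suppose $\rho\le1/12$. Every action $c$ with $\Delta_c>13\rho^{3/2}U$ is ignored.*

Gaps between pairs are naturally of order $\rho U$, so the required margin is of smaller order. When one pair beats every pair containing another action by this margin, the problem reduces exactly to a two-action problem.

The reduction is simplest under a uniform prior. Let $R_{ab}$ be the supremum minus the infimum of $(f^a-f^b)/\bar f$, and let $R^*$ be the largest of these numbers.

**Corollary 1.** *Consider a matching problem with a uniform prior and $\rho\le1/40$.*

*(i) We have $|NV^*-1-(M-1)R^*/4|\le3\rho^2$. The hypothesis on $V^*$ in Proposition 2 holds with $\kappa=1/8$, whatever the signal structure.*

*(ii) If $R_{ab}$ exceeds the corresponding number for every other pair by more than $52\,\delta\sqrt\rho$, then all states but $a$ and $b$ are ignored, and*
$$V^*=\frac2N\cdot\frac{\gamma_{ab}^{(M-1)/2}}{1+\gamma_{ab}^{(M-1)/2}}.$$

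The DM thus studies the two states that are easiest to tell apart. For instance, let $f^\omega=\bar f\,(1+\eta x^\omega)$ for fixed bounded functions $x^\omega$. Part (ii) applies for all small $\eta$ whenever a single pair maximizes the range of $x^a-x^b$.

Leung (2026) studies a symmetric environment in which each signal points to one state. All pairs tie there, so Proposition 3 is silent. The environment can nevertheless be solved exactly.

**Proposition 4.** *Consider a matching problem with a uniform prior, $S=\Omega$, and $f^\omega(s)=(1+\delta\,\mathbb 1\{s=\omega\})/(N+\delta)$. For all $N$ and $M$, if $\rho\le10^{-6}$ then*
$$V^*=\frac2N\cdot\frac{(1+\delta)^{M-1}}{1+(1+\delta)^{M-1}}.$$
*For each $\theta>0$ and all small enough $\epsilon$, every $\epsilon$-optimal mechanism has two actions whose total frequency is at least $1-\theta$ in every state.*

I have not tried to optimize the constant. Its role is to be independent of $N$ and $M$.

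Some condition beyond small capacity is needed for such exact statements.

**Proposition 5.** *Consider the matching problem with $N=M=3$, a uniform prior, $S=\{0,1\}^3$, and $f^\omega(s)$ proportional to $(1+\delta)^{s_\omega}$. For every $\delta>0$, $V^*$ strictly exceeds the supremum payoff of mechanisms that use two actions.*

Here a ladder for states 1 and 2 can be built so that its middle rung is evidence for state 3. It pays to stay on that rung for a small fraction of the time. By Proposition 2, the fraction vanishes as $\delta\to0$.

### 4.1 Disagreement between individuals with different memories

In (1), memory multiplies the term $t(1-t)D_{ab}$ and leaves the prior payoff alone. A larger memory therefore favors hypotheses that are easier to separate, even if they are less plausible. The DM may exchange his old pair for a new one.

**Proposition 6.** *Let $\mathcal M$ be any finite set of at least two positive integers. Consider the matching problem with $\Omega=\{\pm(M-1):M\in\mathcal M\}$, signals $s\in\{-1,1\}$, and*
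$$f^\omega(s)=\frac{1+\eta\,\omega s}2,\qquad p^\omega\propto1-\frac{\eta\,\omega^2}2.$$
*For all small enough $\eta>0$, an individual with $M\in\mathcal M$ memory states ignores every state except $M-1$ and $-(M-1)$. Hence any two individuals with different memory sizes in $\mathcal M$ are bound to disagree, even if they observe the same signals.*

All individuals watch one coin and share a bell-shaped prior about its bias. Each acts as though the size of the bias were known and only its sign were in doubt. The better his memory, the more extreme the bias he entertains.

Leung (2020, Proposition 7) obtains certain disagreement between an individual with one memory state, who cannot learn at all, and one with two. Proposition 6 obtains it for any number of individuals with arbitrarily large memories.

Taking $\mathcal M=\{M,M+1\}$ gives $N=4$, so $N/M$ can be as small as one likes. This is consistent with Leung's agreement results for small worlds, where signals do not weaken as memory grows.

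## 5 Discussion and Conclusion

**Optimal ignorance.** The closest work is Leung (2020) and its revision, Leung (2026). The first shows that sufficiently unlikely states are ignored. The second shows that ignorance can be optimal even in symmetric environments. It also compares mechanisms that ignore different fractions of the states, and finds that noisier signals favor ignoring more. The present results identify where that process ends, and optimize over all mechanisms.

Caplin, Dean and Leahy (2019) characterize consideration sets under rational inattention. The subsidy $\Delta_c$ plays a role similar to the slack in their optimality conditions.

**Testing with finite memory.** Hellman and Cover (1970) solve the two-state problem, and Wilson (2014) studies it with a random terminal date. Yakowitz (1974), Shubert (1974) and Chandrasekaran and Lakshmanan (1978) give constructions and bounds for several hypotheses. Berg, Ordentlich and Shayevitz (2023) survey the field. I know of no earlier solution for an arbitrary number of weakly separated hypotheses with bounded likelihood ratios.

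Binary solutions also arise at low information levels in amplitude-constrained communication (Smith, 1971) and in local privacy (Kairouz, Oh and Viswanath, 2016). There the constraint is imposed directly on inputs or likelihood ratios. Here it has to be derived from the automaton.

**Markov chain tools.** The ingredients of Lemmas A.1–A.3 are classical, and I include the short derivations for convenience.

- The tree formula is proved in Anantharam and Tsoucas (1989), and O'Cinneide (1993) gives entrywise perturbation bounds.
- Perturbation formulas for stationary distributions go back to Schweitzer (1968). Cho and Meyer (2000) express them through hitting times.
- Lemma A.2(d) combines the theorem of Foster (1949) with the comparison between a chain and its symmetrization (Doyle and Steiner, 2011; Gaudillière and Landim, 2014).

The new steps are the reduction to two-way partitions in Lemma A.4, the analysis of its equality case, and the passage to exact ignorance.

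**Limits of the results.** The reduction to two actions concerns small capacity and undiscounted payoffs. With identifiable states and fixed signals, a large enough memory learns every state (Leung, 2020). How the number of actions in use grows between these extremes is not settled here. I also do not know whether $\rho_0$ in Proposition 2 can be chosen independently of $M$.

## A Omitted Proofs

### A.1 Preliminaries

Throughout Sections A.1–A.6, $\rho\le1/12$. Put $r^\omega=f^\omega/\bar f-1$, so that $1+r^\omega\in[(1+\delta)^{-1},1+\delta]$. Define
$$g(a,s)=v(a\mid s)-v(a)=\sum_\omega p^\omega r^\omega(s)\,u(a,\omega).$$
Then $|g|\le\delta U$, and so $D_{ab}\le4\delta U$.

When signals are i.i.d. from $\bar f$, denote a mechanism's transition matrix by $Q=(q_{ij})$, its long-run distribution of memory states by $\pi$, and its long-run distribution of actions by $\bar P$. An *edge* is a pair $e=(i,j)$ with $i\ne j$ and $q_e>0$.

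Let $\nu_e$ be the law of the signal, under $\bar f$, conditional on the transition $e$. Let $r_e^\omega$ and $g_e(a)$ be the $\nu_e$-averages of $r^\omega$ and $g(a,\cdot)$. In state $\omega$, the transition $e$ has probability $q_e(1+r_e^\omega)$. In particular, irreducibility does not depend on the state.

I use the Markov chain tree theorem: in an irreducible chain, the stationary probability of $m$ is proportional to the sum, over spanning trees directed toward $m$, of the product of the transition probabilities on the tree's edges.

The *outcome* of a mechanism is $P=(\bar P,(P^\omega)_\omega)$. Let $\mathscr P$ be the closure of the set of outcomes of irreducible mechanisms with at most $M$ memory states. It is compact, and $V$ is a linear function on it.

**Lemma A.1.**

*(a) The long-run distributions of any mechanism are limits of those of irreducible mechanisms on a subset of its memory states, with the same decision rule. Hence $V^*=\max_{\mathscr P}V$.*

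*(b) In an irreducible mechanism, for each $\omega$, the ratios $\mu_m^\omega/\pi_m$ are within a factor $e^{2\rho}$ of each other and of 1. For $P\in\mathscr P$, the same holds for the ratios $P^\omega(C)/\bar P(C)$ over sets of actions with $\bar P(C)>0$. If $\bar P(C)=0$, then $P^\omega(C)=0$.*

*(c) Let $P\in\mathscr P$, $C\subseteq\mathscr A$ and $z>0$. Multiplying the probabilities of actions in $C$ by $z$ in every component of $P$, and renormalizing, gives an element of $\mathscr P$.*

*Proof.* (a) Restart from the initial distribution with probability $\beta$ in each period. The resulting chain is irreducible on the reachable memory states. Its stationary distribution is the Abel average of the original chain's distributions, which converges to their Cesàro limit as $\beta\to0$.

(b) A tree has at most $M-1$ edges. Passing from $\bar f$ to $f^\omega$ therefore multiplies its weight by a factor in $[e^{-\rho},e^\rho]$. This bounds the ratios relative to each other, and their $\pi$-average is 1. Sum over memory states and take limits.

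(c) Multiply all probabilities of leaving $m$ by $k_m\in(0,1]$. Under every signal distribution, this divides the stationary weight of $m$ by $k_m$. Choose $k_m$ proportional to $z^{-\mathbb 1\{d(m)\in C\}}$, and pass to the closure by continuity. ∎

Now fix an irreducible mechanism with $M'\le M$ memory states. Let $H(i,m)$ be the expected time to reach $m$ from $i$ under $Q$, with $H(m,m)=0$. For $i\ne j$, define
$$F_{ij}=\pi_iq_{ij},\qquad C_{ij}=H(i,j)+H(j,i),$$
$$\varphi_{ij}(m)=H(i,m)-H(j,m),\qquad\psi_{ij}(m)=\frac{\varphi_{ij}(m)-\varphi_{ij}(i)}{C_{ij}}.$$

**Lemma A.2.**

*(a) $\sum_eF_e\varphi_e(m)=0$ for every $m$, and $\sum_m\pi_m\varphi_e(m)=0$ for every $e$.*

*(b) $\psi_{ij}(m)$ is the probability that the time-reversed chain, started at $m$, visits $j$ before $i$. In particular, $\varphi_e$ has range $C_e$.*

*(c) $\sum_{j\ne i}F_{ij}C_{ij}\psi_{ij}(m)=1$ for all $m\ne i$.*

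*(d) $\sum_eF_eC_e\le2(M-1)$.*

*Proof.* Let $L=\operatorname{diag}(\pi)(I-Q)$. It has zero row and column sums and rank $M'-1$. Write $\mathbf 1_m$ for the $m$th unit vector. First-step analysis and the mean return time $1/\pi_m$ give
$$L\,H(\cdot,m)=\pi-\mathbf 1_m. \tag{A.1}$$
Coordinate $i$ of this equation reads $\sum_jF_{ij}\varphi_{ij}(m)=\pi_i-\mathbb 1\{m=i\}$. Summing over $i$ gives the first part of (a). Subtracting the case $m=i$ from the case $m\ne i$ gives (c).

Let $y$ solve $y^\top L=(\mathbf 1_j-\mathbf 1_i)^\top$ with $y^\top\pi=0$. Multiplying by $H(\cdot,m)$ and using (A.1) shows that $y_m=\varphi_{ij}(m)$. This proves the second part of (a). It also shows that $\varphi_{ij}$ is harmonic for the reversed chain outside $\{i,j\}$. Since $\psi_{ij}(i)=0$ and $\psi_{ij}(j)=1$, (b) follows.

For (d), let $b_{ij}=\mathbf 1_i-\mathbf 1_j$ and
$$L_s=\tfrac12(L+L^\top)=\tfrac12\sum_eF_e\,b_eb_e^\top.$$
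This matrix is positive semidefinite, and its kernel consists of the constants. Let $L_s^+$ be its pseudoinverse, and take $y=H(\cdot,j)-H(\cdot,i)$. By (A.1), $Ly=b_{ij}$, so
$$y^\top L_sy=y^\top Ly=b_{ij}^\top y=C_{ij}.$$
The Cauchy–Schwarz inequality gives $C_{ij}^2=(b_{ij}^\top y)^2\le(b_{ij}^\top L_s^+b_{ij})\,C_{ij}$. Therefore
$$\sum_eF_eC_e\le\sum_eF_e\,b_e^\top L_s^+b_e=2\operatorname{tr}(L_s^+L_s)=2(M'-1).\qquad∎$$

Define the *first-order payoff* of the mechanism by
$$\hat V=\bar v+\sum_eF_e\sum_m\pi_m\,\varphi_e(m)\,g_e(d(m)),\qquad\text{where }\bar v=\sum_m\pi_mv(d(m)).$$

**Lemma A.3.** $|V-\hat V|\le3\rho^2U$.

*Proof.* Fix $\omega$ and write $r_e=r_e^\omega$. For $z\in[0,1]$, let $Q(z)$ and $\mu(z)$ be the transition matrix and stationary distribution under the density $\bar f+z(f^\omega-\bar f)$.

Differentiating the stationarity equation gives $\mu'(0)^\top(I-Q)=\pi^\top Q'(0)$. Multiply by $H(\cdot,m)$, and use (A.1) and $\sum_m\mu_m'(0)=0$. This yields
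$$\mu_m'(0)=\pi_m\sum_eF_e\,r_e\,\varphi_e(m).$$
Thus $\hat V$ is the payoff obtained by replacing each $\mu_m^\omega$ with $\pi_m+\mu_m'(0)$.

To bound the remainder, give each rooted tree $T$ a probability $\Pr_z(T)$ proportional to $\prod_{e\in T}q_e(1+zr_e)$. Then $\mu_m(z)$ is the probability that the root is $m$. Let
$$Y(T)=\sum_{e\in T}\frac{r_e}{1+zr_e}.$$
Each summand has absolute value at most $\delta$. Hence $|Y|\le\rho$, and its derivative in $z$ satisfies $-\rho^2\le Y'\le0$. Differentiation gives
$$\frac{d^2}{dz^2}\Pr\nolimits_z(T)=\Pr\nolimits_z(T)\,\big[(Y-E_zY)^2-\operatorname{Var}_zY+Y'-E_zY'\big].$$
The bracket has absolute value at most $5\rho^2$. As in Lemma A.1(b), $\mu_m(z)\le e^{2\rho}\pi_m$. Taylor's theorem now gives
$$|\mu_m^\omega-\pi_m-\mu_m'(0)|\le\tfrac52e^{2\rho}\rho^2\pi_m\le3\rho^2\pi_m.$$
Multiply by $p^\omega|u(d(m),\omega)|$ and sum over $\omega$ and $m$. ∎

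For a set $B$ of memory states, let
$$K(B)=\sum_{m\in B,\;n\notin B}\pi_m\pi_nD_{d(m)d(n)},\qquad J(B)=\bar v+(M-1)K(B).$$
If $B$ and its complement are nonempty, then
$$J(B)=E\big[W(d(m),d(n),\pi(B))\big], \tag{A.2}$$
where $m$ and $n$ are drawn independently from $\pi$ conditioned on $B$ and on its complement. Otherwise $J(B)=\bar v$. In either case $J(B)\le W^*$.

**Lemma A.4.** *Let $\lambda_e=F_eC_e/(2(M-1))$. Then $\sum_e\lambda_e\le1$, and*
$$\hat V\le\sum_e\lambda_e\int_0^1J(\{\psi_e>\tau\})\,d\tau+\Big(1-\sum_e\lambda_e\Big)J(\emptyset).$$

*Proof.* The first claim is Lemma A.2(d). Since $\varphi_e$ has $\pi$-mean zero,
$$\hat V-\bar v=\frac12\sum_{m,n}\pi_m\pi_n\sum_eF_e\,[\varphi_e(m)-\varphi_e(n)]\,[g_e(d(m))-g_e(d(n))].$$
Fix $m$ and $n$. As $e$ varies, the last bracket stays in an interval of length $D_{d(m)d(n)}$. By the first part of Lemma A.2(a), subtracting the midpoint of that interval does not change the sum over $e$. Hence
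$$\hat V-\bar v\le\frac14\sum_eF_eC_e\sum_{m,n}\pi_m\pi_n\,|\psi_e(m)-\psi_e(n)|\,D_{d(m)d(n)}.$$
The number $|\psi_e(m)-\psi_e(n)|$ is the measure of the levels $\tau\in(0,1)$ that separate $m$ from $n$. The inner sum therefore equals $2\int_0^1K(\{\psi_e>\tau\})\,d\tau$, and the claim follows. ∎

### A.2 Proof of Proposition 1

Lemma A.4 gives $\hat V\le W^*$ for every irreducible mechanism. Lemmas A.1(a) and A.3 then give $V^*\le W^*+3\rho^2U$.

For the converse, fix $a,b,t$ and $\eta>0$. Let $S_+$ and $S_-$ be the sets of signals on which $g(a,s)-g(b,s)$ is within $\eta$ of its supremum and of its infimum. Let $\sigma_+,\sigma_->0$ be their probabilities under $\bar f$.

Take any positive distribution $\pi$ on $\{1,\dots,M\}$ and a small $\beta>0$. From $m<M$, move up with probability $\beta/(\pi_m\sigma_+)$ after a signal in $S_+$. From $m>1$, move down with probability $\beta/(\pi_m\sigma_-)$ after a signal in $S_-$. Take action $a$ at $M$ and $b$ elsewhere.

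Detailed balance shows that $\pi$ is stationary under $\bar f$. In the notation of Lemma A.3, it also gives
$$\mu_m(z)\propto\pi_m\Big(\frac{1+zr_+}{1+zr_-}\Big)^m,$$
where $r_\pm$ are the averages of $r^\omega$ over $S_\pm$ under $\bar f$. So $\mu_m'(0)=\pi_m(m-\bar m)(r_+-r_-)$, where $\bar m=\sum_mm\pi_m$. Consequently,
$$\hat V\ge\pi_Mv(a)+(1-\pi_M)v(b)+\pi_M(M-\bar m)(D_{ab}-2\eta).$$
Let $\pi\to(1-t,0,\dots,0,t)$ and $\eta\to0$. The right side tends to $W(a,b,t)$. By Lemma A.3, the supremum payoff of two-action mechanisms is at least $W^*-3\rho^2U$. Both claims follow. ∎

### A.3 Proof of Proposition 2

Suppose the claim fails. Then there is a sequence of environments and mechanisms with
$$\rho\to0,\qquad V^*-\max_av(a)\ge\kappa\rho U,\qquad V=V^*-o(\rho U),$$
in which no two memory states have the stated property. By Lemma A.1(a), the mechanisms can be taken irreducible.

Pass to a subsequence on which the number of memory states is constant and $\pi$, all $\lambda_{ij}$ and all $\psi_{ij}$ converge. Mark the limits with $\infty$, and let $Z=\{m:\pi_m^\infty>0\}$. By Lemma A.1(b), $|Z|\ge3$. I derive a contradiction.

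Call a set $B$ of memory states *tight* if $W^*-J(B)=o(\rho U)$. Call $B\cap Z$ the *trace* of $B$. Complements of tight sets are tight.

By Proposition 1 and Lemma A.3, $W^*-\hat V=o(\rho U)$. Lemma A.4 and $J\le W^*$ then imply the following: if $\lambda_e^\infty>0$ and $\tau\in(0,1)$ is not a value of $\psi_e^\infty$, then $\{\psi_e^\infty>\tau\}$ is tight.

*Step 1: the trace of a tight set is neither empty nor all of $Z$.* For tight $B$,
$$(\kappa-o(1))\rho U\le J(B)-\bar v\le4\rho U\,\pi(B)(1-\pi(B)).$$
Hence $0<\pi^\infty(B)<1$.

*Step 2: nested traces of tight sets are equal.* Let $B,B'$ be tight, with $B\cap Z\subseteq B'\cap Z$. By Step 1, there are $m\in B\cap Z$ and $n\in Z\setminus B'$. Put $a=d(m)$, $b=d(n)$, $t=\pi(B)$ and $t'=\pi(B')$.

The pair $(m,n)$ has weight bounded away from zero in (A.2), for both sets. So $W(a,b,t)$ and $W(a,b,t')$ both equal $W^*-o(\rho U)$. In particular, $(M-1)D_{ab}/4\ge(\kappa-o(1))\rho U$. On the other hand,
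$$W^*\ge W\Big(a,b,\frac{t+t'}2\Big)=\frac{W(a,b,t)+W(a,b,t')}2+\frac{(M-1)D_{ab}}4\,(t-t')^2.$$
Thus $t-t'\to0$. Nested subsets of $Z$ with the same $\pi^\infty$-mass coincide.

*Step 3: for each $i\in Z$, the set $Z\setminus\{i\}$ is the trace of a tight set.* Consider the indices $j$ with $\lambda_{ij}^\infty>0$. The level sets of $\psi_{ij}^\infty$ are nested. By Steps 1 and 2, the restriction of $\psi_{ij}^\infty$ to $Z$ is the indicator of a nonempty set $B_j\subseteq Z\setminus\{i\}$, which is the trace of a tight set. By Lemma A.2(c), these sets cover $Z\setminus\{i\}$. It remains to show that they coincide.

Suppose $B_j\ne B_k$. By Step 2, neither contains the other. They are not disjoint either, since Step 2 would then give $B_j=Z\setminus B_k$, which contains $i$. So there are
$$m\in B_j\cap B_k,\qquad m'\in B_j\setminus B_k,\qquad m''\in B_k\setminus B_j.$$
Lemma A.2(b) and the strong Markov property give $\psi_{ik}(m')\ge\psi_{ij}(m')\,\psi_{ik}(j)$. Hence $\psi_{ik}(j)\to0$. The same argument with $m''$ gives $\psi_{ij}(k)\to0$.

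Now start the reversed chain at $m$. The probability that it visits both $j$ and $k$ before $i$ is at least $\psi_{ij}(m)+\psi_{ik}(m)-1$, which tends to 1. Conditioning on which of the two it visits first, this probability is at most $\psi_{ik}(j)+\psi_{ij}(k)$, which tends to 0. This contradiction proves Step 3.

Finally, take distinct $i,i'\in Z$. By Step 3 and complementation, $\{i\}$ and $Z\setminus\{i'\}$ are nested traces of tight sets. By Step 2 they are equal, so $|Z|=2$. This contradicts $|Z|\ge3$. ∎

### A.4 Proof of Proposition 3

The idea is that if an action is used at an optimum, its frequency can be raised at only quadratic cost.

**Lemma A.5.** *Let $P$ maximize $V$ on $\mathscr P$, and suppose $x_0=\bar P(C)\in(0,1)$. For $x\in(0,1)$, let $P_x$ be the reweighting in Lemma A.1(c) with $\bar P_x(C)=x$. Then*
$$V(P_x)\ge V^*-7\rho U(x-x_0)^2.$$

*Proof.* By Lemma A.1(b), $P_x^\omega(C)=y^\omega(x)$, where
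$$y^\omega(x)=\frac{k^\omega x}{1-x+k^\omega x}\qquad\text{for some }k^\omega\in[e^{-2\rho},e^{2\rho}].$$
Direct differentiation gives $|(y^\omega)''|\le2e^{2\rho}(e^{2\rho}-1)$ on $(0,1)$.

Let $v_1^\omega$ and $v_0^\omega$ be the expected payoffs in state $\omega$, conditional on an action inside and outside $C$. They do not depend on $x$, and
$$V(P_x)=\sum_\omega p^\omega\big[v_0^\omega+(v_1^\omega-v_0^\omega)\,y^\omega(x)\big].$$
Lemma A.1(b) gives $P^\omega(a\mid C)\le e^{2\rho}\bar P(a\mid C)$. So $\sum_\omega p^\omega|v_1^\omega|\le e^{2\rho}U$, and likewise for $v_0^\omega$.

The second derivative of $V(P_x)$ is therefore at most $4e^{4\rho}(e^{2\rho}-1)U\le14\rho U$ in absolute value. The first derivative vanishes at the interior maximizer $x_0$. Taylor's theorem completes the proof. ∎

By the definition of $\Delta_c$, for all $a,b,t$,
$$W(a,b,t)+\Delta_c\big(t\,\mathbb 1\{a=c\}+(1-t)\,\mathbb 1\{b=c\}\big)\le W^*.$$
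Averaging as in (A.2) gives $J(B)+\Delta_c\bar P(c)\le W^*$. This also holds when $B$ is empty or full, because $v(c)+\Delta_c\le W^*$. Lemmas A.3 and A.4, Proposition 1 and continuity now give
$$V(P)\le V^*+6\rho^2U-\Delta_c\bar P(c)\qquad\text{for all }P\in\mathscr P. \tag{A.3}$$

Suppose $\Delta_c>13\rho^{3/2}U$, and that some maximizer has $x_0=\bar P(c)>0$. By (A.3), $x_0<\sqrt\rho/2$, so $x=x_0+\sqrt\rho<1$. Apply Lemma A.5 with $C=\{c\}$, and apply (A.3) to $P_x$:
$$V^*-7\rho^2U\le V(P_x)\le V^*+6\rho^2U-\Delta_c\sqrt\rho.$$
This contradicts the assumption on $\Delta_c$.

Every maximizer therefore has $\bar P(c)=0$, and so $P^\omega(c)=0$ for all $\omega$. Since $\mathscr P$ is compact and contains every outcome, $c$ is ignored. ∎

### A.5 Proof of Corollary 1

Here $U=v(a)=1/N$ and $D_{ab}=R_{ab}/N$. Thus $NW^*=1+(M-1)R^*/4$, and Proposition 1 gives the estimate in (i).

For a pair attaining $\delta$, the supremum of $(f^a-f^b)/\bar f$ is at least $\delta/(1+\delta)$. Its mean under $\bar f$ is zero, so $R^*\ge\delta/(1+\delta)$. As $\delta\le\rho\le1/40$,
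$$NV^*-1\ge\frac{\rho}{4(1+\delta)}-3\rho^2\ge\frac\rho8.$$

Under the hypothesis of (ii), each $c\notin\{a,b\}$ has
$$\Delta_c>\frac{(M-1)\,52\,\delta\sqrt\rho}{4N}=13\rho^{3/2}U,$$
so it is ignored. Along a sequence of mechanisms approaching $V^*$, reassign to $a$ every memory state whose action is outside $\{a,b\}$. The change in payoff tends to zero. Hence $V^*$ is the supremum over mechanisms that use only $a$ and $b$, which is $2/N$ times (2). ∎

### A.6 Proof of Proposition 4

Put $\delta'=N\delta/(N+\delta)$ and $\rho'=(M-1)\delta'$. Then $\rho'\ge0.99\rho$, and
$$U=\frac1N,\qquad g(a,s)=\frac{\delta'}N\Big(\mathbb 1\{s=a\}-\frac1N\Big),\qquad NW^*=1+\frac{\rho'}2.$$

For a function $h$ of the action, let $\Phi(h)=E(h-Eh)^+$, with expectations under $\bar P$. Since $\Phi(h)=\frac12E|h-Eh|$, it is a seminorm. Since $\varphi_e$ has range $C_e$,
$$\operatorname{Cov}_\pi(\varphi_e,h\circ d)\le C_e\Phi(h).$$

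Fix a pair $\{a,b\}$. Let $C$ be the set of remaining actions, and put $x=\bar P(C)$ and $\tau=1/18$. For an irreducible mechanism, Lemma A.2(a) gives
$$N\hat V-1=\delta'\sum_eF_e\sum_{s\in\Omega}\nu_e(s)\operatorname{Cov}_\pi\big(\varphi_e,(\mathbb 1_s+\tau\mathbb 1_C)\circ d\big),$$
because the terms involving $\tau\mathbb 1_C$ sum to zero. By Lemmas A.2(d) and A.3 and continuity, every $P\in\mathscr P$ satisfies
$$NV(P)\le1+2\rho'\max_s\Phi(\mathbb 1_s+\tau\mathbb 1_C)+3\rho^2. \tag{A.4}$$

Suppose each action in $C$ has $\bar P$-mass at most $1/3$, and write $h=\mathbb 1_s+\tau\mathbb 1_C$. There are three cases.

- If $s\in C$, then $\Phi(h)\le\frac29+\frac\tau4=\frac{17}{72}$.
- If $s\notin C$ and $Eh\ge\tau$, then $\Phi(h)=\bar P(s)\,(1-\bar P(s)-\tau x)\le\frac14(1-\tau x)^2$.
- If $s\notin C$ and $Eh<\tau$, then $\Phi(h)\le Eh<\frac1{18}$.

In each case $\Phi(h)\le\frac14-\frac x{72}$. Combining (A.4) with Proposition 1 gives
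$$NV(P)\le NV^*+6\rho^2-\frac{\rho x}{37}. \tag{A.5}$$

Take a maximizer, and let $a,b$ be its two most frequent actions under $\bar P$. Then (A.5) applies, so $x_0=\bar P(C)\le222\rho$.

Suppose $x_0>0$, and set $x=x_0+\sqrt\rho$. As $x<1/3$, inequality (A.5) also applies to $P_x$. Together with Lemma A.5, it gives
$$-7\rho^2\le6\rho^2-\frac{\rho^{3/2}}{37}.$$
This says $481\sqrt\rho\ge1$, which is false for $\rho\le10^{-6}$.

So every maximizer is supported on two actions. Compactness gives the claim about $\epsilon$-optimal mechanisms. The value follows by the reassignment argument of Section A.5, with $\gamma_{ab}=(1+\delta)^2$. ∎

### A.7 Proof of Proposition 5

Put $\ell=1+\delta$. By (2), the supremum of $3V$ over two-action mechanisms is $2\ell^2/(1+\ell^2)$.

Let $d(m)=m$, fix $z\in(0,1]$, and allow only the following transitions:

- From 3, move to 1 on the signal $(1,0,0)$, and to 2 on $(0,1,0)$.
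- From 1, move to 3 with probability $z$ on $(0,1,1)$.
- From 2, move to 3 with probability $z$ on $(1,0,1)$.

By detailed balance, the stationary distributions in states 1, 2 and 3 are proportional to $(\ell,\ell^{-1},z)$, $(\ell^{-1},\ell,z)$ and $(\ell^{-1},\ell^{-1},z)$. Hence
$$3V=\frac{2\ell}{\ell+\ell^{-1}+z}+\frac z{2\ell^{-1}+z}.$$
At $z=0$, this expression equals the two-action value. Its derivative there is $\ell/2-2\ell/(\ell+\ell^{-1})^2$, which is positive because $\ell+\ell^{-1}>2$. A small positive $z$ therefore does strictly better. ∎

### A.8 Proof of Proposition 6

An individual with $M=1$ takes a constant action, and the unique best one is $0$.

Now let $M\ge2$ and $n=M-1$. Write $p^\omega=\bar p\,(1-\eta\omega^2/2)$, where $\bar p$ is the normalizing constant. All error terms below are for fixed $\mathcal M$ as $\eta\to0$. We have $U\le\bar p$ and $\rho=O(\eta)$.

By symmetry $\bar f$ is uniform, so $v(a\mid s)=p^a(1+\eta as)$ and
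$$D_{ab}=2\eta\,|ap^a-bp^b|=\bar p\,\big(2\eta|a-b|+O(\eta^2)\big).$$
Thus, uniformly in $t$, we have $W(a,b,t)=\bar p\,(1+\eta\,w(a,b,t)+O(\eta^2))$, where
$$w(a,b,t)=-\frac{ta^2}2-\frac{(1-t)b^2}2+2nt(1-t)|a-b|.$$
For $a\ge b$, completing squares gives
$$w(a,b,t)=2n^2t(1-t)-\frac t2\big(a-2n(1-t)\big)^2-\frac{1-t}2\big(b+2nt\big)^2.$$
Also $w(a,b,t)=w(b,a,1-t)$. The maximum of $w$ is therefore $n^2/2$, attained only at $t=1/2$ and $\{a,b\}=\{n,-n\}$.

By compactness, there is $\sigma>0$ such that $w(c,b,t)\le n^2/2-\sigma$ for all $c\notin\{n,-n\}$, all $b$ and all $t\in[0,1]$. For each such $c$,
$$\Delta_c\ge\bar p\,\big(\sigma\eta-O(\eta^2)\big).$$
For small $\eta$, this exceeds $13\rho^{3/2}U=\bar p\,O(\eta^{3/2})$, and $\rho\le1/12$. By Proposition 3, $c$ is ignored. Since $\mathcal M$ is finite, one bound on $\eta$ serves all individuals.

The sets $\{\pm(M-1)\}$ are disjoint. Two individuals can thus agree only in periods when at least one of them takes an action that he ignores. The frequency of such periods tends to zero as $\epsilon\to0$, however their signals and randomizations are correlated. ∎
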